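# Trimmed Voronoi Partitions of Polynomially Bounded Densities Have Crossing Exponent Exactly $2^d-1$

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Voronoi network (Vnet) classifies a sample by the nearest of $K$ labeled centers. Krishna, Thathachar, and Ramakrishnan bounded its approximation error by the mass of the impure cells in a grid of equally probable boxes. For a product density, $O(\varepsilon^{-d})$ boxes make this mass at most $\varepsilon$ for every hyperplane in $\mathbb R^d$. We determine what Voronoi cells can achieve without the product assumption. Fix $d\ge2$ and a density bounded by $\Gamma$ on the unit ball. We show that there are $\varepsilon^{-(2^d-1)}(\gamma^{-1}\log(\Gamma/\varepsilon))^{O(1)}$ centers such that, after one set of mass at most $\gamma$ is removed, every hyperplane crosses cells of total mass at most $\varepsilon$. We also show that the exponent $2^d-1$ cannot be lowered if $\gamma\le1/(8d)$ and $\Gamma$ is a sufficiently large power of $1/\varepsilon$. For such densities and a small fixed error, the same exponent governs the approximation of decision boundaries contained in $n$ hyperplanes, whether or not the boundary is known when the centers are placed.**

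***Index Terms*—Crossing number, nearest neighbor classifiers, partition theorems, statistical learning theory.**

## I. Introduction

A nearest prototype classifier divides the feature space into the Voronoi cells of a few centers and gives each cell a label. Krishna, Thathachar, and Ramakrishnan [1] called this model a *Voronoi network* (Vnet). They split its generalization error into an estimation error and an approximation error. The first is now well understood, since binary Vnets with $K$ centers have VC dimension $O(dK\log K)$, which is sharp for $d\ge4$ [2], [3]. This paper concerns the second.

### A. Impure Cells

With the best labels, approximation error arises only in *impure* cells, those whose mass is divided by the decision boundary. In [1] this mass is measured by the *coarse index function*, which counts impure boxes in a grid of $K$ equally probable boxes. For a product density, the quantiles give such a grid with $K^{1/d}$ intervals on each axis, and every hyperplane crosses mass $O(K^{-1/d})$. The boxes are unions of Voronoi cells of at most $2^dK$ centers. With dependent features, a balanced grid of this kind need not exist.

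One may still ask for centers, adapted to the distribution, such that every hyperplane crosses cells of small total mass. For cells of unrestricted shape this is a classical question. The partition theorems for finite point sets give the rate $K^{-1/d}$, even with disjoint simplices as cells [4]–[6]. These simplices need not be Voronoi cells.

The closest work on Voronoi cells is planar. It concerns covering a given drawing by a Voronoi diagram [7], [8]. Bishop [9], improving on Edelsbrunner and Tan [10], showed that $O(n^{5/2})$ centers suffice for a drawing with $n$ vertices. Applied to $O(\varepsilon^{-2})$ disjoint triangles, this gives crossing mass $\varepsilon$ with $O(\varepsilon^{-5})$ centers. He lists the corresponding meshing problem in higher dimensions as open. Rates for centers obtained from random samples are known under regularity assumptions on the distribution [11]–[13]. We know of no published sharp partition theorem for Voronoi cells that allows strongly concentrated densities.

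### B. Results and Methods

We allow a set of mass $\gamma$, the same for all hyperplanes, to be trimmed from the cells. For fixed $d\ge2$, fixed $0<\gamma\le1/(8d)$, and densities on the unit ball bounded by a sufficiently large fixed power of $1/\varepsilon$, we show that the worst-case number of centers is
$$\varepsilon^{-(2^d-1)}$$
up to a power of $\log(1/\varepsilon)$. The exponents $2,3,4,\ldots$ of the classical theory thus become $3,7,15,\ldots$.

Several ingredients are borrowed. The repeated squaring behind $2^d-1$ is that of cylindrical decomposition [14], and our lower bound follows the idea of forcing it used in [15], [16]. The flats in the upper bound form a linear analogue of a Lipschitz stratification [17]. Placing centers along normals to nearby flats resembles the propagation in [9], [10]. Randomly shifted grids are used as in [18], [19], and the minimax step is a form of the reweighting argument of [4], [5]. The main new step is a recursion that places Euclidean centers along all these flats while losing only logarithmic factors. A polynomial loss at any level would change the exponent.

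Section II describes the model and Section III states the problem. Section IV proves the two bounds and combines them in the main theorem. Section V draws consequences, and Section VI compares Vnets with decision trees. Sections VII and VIII contain a discussion and a summary. Standard facts and the proofs of the lemmas are in the appendices.

## II. Voronoi Networks

Let $c_1,\ldots,c_K$ be distinct points of $\mathbb R^d$. The cell $V_i$ consists of the points whose nearest center in Euclidean distance is $c_i$, with ties going to the least index. Each $V_i$ is convex and contains $c_i$. A Vnet is a map from $\mathbb R^d$ to a finite set of labels that is constant on each cell. Centers may lie anywhere.

Throughout, $d\ge2$ is fixed, and all implied constants depend only on $d$. We write $U$ for the closed unit ball, $\log$ for the logarithm to base two, and $[N]$ for $\{0,\ldots,N-1\}$.

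## III. Problem Formulation

For $\Gamma\ge2$, let $\mathcal P_\Gamma$ be the set of probability measures on $U$ with Lebesgue density at most $\Gamma$. A hyperplane *crosses* a set if it meets the convex hull of that set.

*Definition III.1:* An *$(\varepsilon,\gamma)$-partition* of $P$ consists of centers $c_1,\ldots,c_K$ and a set $A\subseteq U$ with $P(A)\ge1-\gamma$, such that every hyperplane $H$ satisfies
$$\sum_{i:\ H\text{ crosses }V_i\cap A}P(V_i\cap A)\le\varepsilon .$$
Let $K(\varepsilon,\gamma,\Gamma)$ be the least $K$ such that every $P\in\mathcal P_\Gamma$ has such a partition with at most $K$ centers. □

Call a rule *$n$-linear* if it is constant on each open cell of some arrangement of at most $n$ hyperplanes. Examples are oblique decision trees with $n$ splits and layered networks whose first layer has $n$ hard-limiting units.

An $n$-linear rule $v^*$ is constant on every set $V_i\cap A$ that none of its hyperplanes crosses. Hence the centers of an $(\varepsilon,\gamma)$-partition can be labeled to give a Vnet $v$ with
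$$P(v\ne v^*)\le\gamma+n\varepsilon. \tag{1}$$

*Remark III.1:* A regular grid gives $K(\varepsilon,0,\Gamma)=O((\Gamma/\varepsilon)^d)$. An exponent larger than $d$ can therefore occur only when $\Gamma$ grows at least polynomially in $1/\varepsilon$.

## IV. Bounds on the Number of Centers

We first place centers for a given set of hyperplanes. We then obtain centers that serve all hyperplanes at once, and finally prove the lower bound.

### A. Centers for Given Hyperplanes

Let $\mathcal H$ be a set of $n\ge1$ hyperplanes, and let $0<\eta,\theta\le1/2$.

For a flat $G$, let $G^\perp$ be the linear space of vectors normal to $G$, and let $\Pi_G$ be the orthogonal projection onto it. Fix affine functions with orthonormal gradients whose common zero set is $G$, and call them the *equations* of $G$. Their squares sum to $\operatorname{dist}(\cdot,G)^2$.

Put $\mathcal F_{d-1}=\mathcal H$ and $\mathcal G_k=\mathcal F_k\cup\cdots\cup\mathcal F_{d-1}$. For $k=d-1,\ldots,1$, let $\mathcal F_{k-1}$ consist of the flats $F\cap\{a=0\}$, where $F\in\mathcal F_k$ and $a$ is an equation of a member of $\mathcal G_k$ that is not constant on $F$. The members of $\mathcal F_k$ have dimension $k$. Since $|\mathcal G_{k-1}|\le d|\mathcal G_k|^2$,
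$$|\mathcal F_k|\le(dn)^{2^{d-1-k}}. \tag{2}$$
Set $\mathcal F_{-1}=\mathcal G_d=\emptyset$. Let $\rho_k(p)$ be the distance from $p$ to the nearest member of $\mathcal F_k$, or $\infty$ if there is none. Define
$$J=1+2(2d)^d+\log\frac1\eta,\qquad R=\left\lceil\frac{48d^2J}{\theta}\right\rceil,\qquad R_k=R^{(2d)^k},\qquad T_k=R_d^{\,3^{d-k}}.$$
Thus $T_{k-1}=T_k^3$, and $T_k\ge R_k^{12}$ for $0\le k<d$.

A *task* is a triple $(k,p,s)$ with level $0\le k\le d$, base point $p$, and scale $s>0$, such that $\rho_{k-1}(p)\ge T_{k-1}s$. Its output is a random finite set $C(k,p,s)$, given by the first applicable rule below.

1. *Stop.* If $k=d$ or $s\le\eta/R_d^2$, output $\{p\}$.
2. *Skip.* If $\rho_k(p)\ge2T_ks$, output $C(k+1,p,s)$.
3. *Cut.* Let $F\in\mathcal F_k$ be nearest to $p$, with ties broken in a fixed order. The *disc* of the task is the ball of radius $2s$ about $p$ in $p+F^\perp$. Put $s'=s/R_k$ and $h=s'/(4d)$. Tile $p+F^\perp$ by half-open cubes of side $h$, using a fresh uniform random shift. For each cube $Q$ that meets the disc, define a set $C_Q$ as follows, where $y$ is the midpoint of $Q$.
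   - If $\rho_k(y)<2T_ks'$, the cube *continues*, and $C_Q=C(k,y,s')$.
   - Otherwise it *advances*. Divide it into $R_k^{d-k}$ equal subcubes, and let $C_Q$ be the union of the sets $C(k+1,y',s')$ over their midpoints $y'$.

   Keep the points of $C_Q$ whose orthogonal projection onto $p+F^\perp$ lies in $Q$. Output all points kept.

The base points of the subtasks of a cut lie within $2s+s'$ of $p$. They satisfy the condition on tasks, because $T_{k-1}s-3s\ge T_{k-1}s'$ for a continuing cube, and $2T_ks'-s'\ge T_ks'$ for an advancing one. We start from $(0,0,1)$ and consider only tasks that can arise from it. Every branch of the recursion has at most $J$ cuts.

For a given task define the seminorm
$$\langle\!\langle u\rangle\!\rangle=\max\{|\Pi_Gu|:\ G\in\mathcal G_k,\ \operatorname{dist}(p,G)\le3T_ks\},$$
with value zero if there is no such $G$. It is small when $u$ is almost parallel to all nearby flats.

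*Lemma IV.1:* The following hold for every task.

(a) Every output point $c$ satisfies $|c-p|\le3s$ and $|\langle u,c-p\rangle|\le3s\langle\!\langle u\rangle\!\rangle$ for all $u$. For a cut, this holds for all points of all the sets $C_Q$.

(b) The output has a point within $s/R_k$ of $p$. For a cut, it has a point within $s/R_k$ of each point of the disc.

Call a point $x$ *admissible* for $(k,p,s)$ if
$$|\Pi_E(x-p)|+4s\le\frac{6\operatorname{dist}(p,E)}{T_{k-1}}\qquad(E\in\mathcal F_{k-1}), \tag{3}$$
$$|\Pi_G(x-p)|\le s+\frac{\operatorname{dist}(p,G)}{2T_k}\qquad(G\in\mathcal G_k). \tag{4}$$
Every $x\in U$ is admissible for $(0,0,1)$. At later levels, an admissible point may be much farther than $s$ from $p$.

*Lemma IV.2:* A skip preserves admissibility. For a cut with flat $F$, the following hold.

(a) If $F'\in\mathcal F_k$ and $\operatorname{dist}(p,F')\le3T_ks$, then $\|\Pi_F-\Pi_{F'}\|\le1/T_k$.

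(b) Let $x$ be admissible, and let $u$ be the component of $x-p$ parallel to $F$. Then $\langle\!\langle u\rangle\!\rangle\le s/T_k$, the point $x-u$ lies in the disc, and $x$ is admissible for every subtask of the cube containing $x-u$.

*Theorem IV.3:* The random set $C=C(0,0,1)$ satisfies
$$\mathbb E|C|\le n^{2^d-1}\big(\theta^{-1}\log(1/\eta)\big)^{O(1)}.$$
For each $x\in U$, with probability at least $1-\theta$, every point $c\in C$ nearest to $x$ satisfies
$$|\Pi_H(x-c)|\le\theta\big(\eta+\operatorname{dist}(x,H)\big)\qquad\text{for all }H\in\mathcal H. \tag{5}$$

*Proof:* We bound the failure probability first and the size second.

*Failure probability.* Let $f_k$ be the supremum, over tasks of level $k$ and admissible $x$, of the probability that some nearest output point violates (5). Note that $\operatorname{dist}(p,H)\le\operatorname{dist}(x,H)+|\Pi_H(x-p)|$. With (3), this gives $f_d=0$. If $k<d$ and $s\le\eta/R_d$, then (4) and Lemma IV.1(a) give
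$$|\Pi_H(x-c)|\le5s+\operatorname{dist}(x,H)/T_k$$
for every output point, so failure is again impossible.

Consider a cut with $s>\eta/R_d$. Let $u$ be as in Lemma IV.2, put $x'=x-u$ and $\tau=s'/R_k$, and let $Q$ be the cube containing $x'$. Since $u$ is orthogonal to $x'-p$, the two lemmas show that every point $c$ produced by any cube satisfies
$$\Big||x-c|^2-|u|^2-|x'-c|^2\Big|=2|\langle u,c-p\rangle|\le\frac{6s^2}{T_k}\le\tau^2. \tag{6}$$

The set $C_Q$ has a point within $2\tau$ of $x'$. If $Q$ advances, some subcube midpoint is within $\tau$ of $x'$, and Lemma IV.1(b) applies. If $Q$ continues, its subtask is a cut, because $s'>\eta/R_d^2$. Let $F'$ be the flat of that cut. By Lemma IV.2(a), the point $y+\Pi_{F'}(x'-y)$ of its disc is within $s'/T_k\le\tau$ of $x'$, and Lemma IV.1(b) applies again.

By (6), therefore, $\operatorname{dist}(x,C_Q)^2\le|u|^2+5\tau^2$. Suppose $x'$ is at distance at least $3\tau$ from the relative boundary of $Q$. Then (6) gives $|x-c|^2\ge|u|^2+8\tau^2$ for every produced point $c$ that projects outside $Q$. So the output points nearest to $x$ are exactly the points of $C_Q$ nearest to $x$. Each of them is a nearest point in the output of one subtask of $Q$, and $x$ is admissible for that subtask.

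The supposition fails with probability at most $6d\tau/h=24d^2/R_k$. The point $x$ passes through at most $J$ cuts of level $k$, and then into at most $R_k^d$ tasks of level $k+1$. Hence
$$f_k\le24d^2J/R_k+R_k^df_{k+1}.$$
Since $R_{k+1}=R_k^{2d}$, downward induction gives $f_k\le48d^2J/R_k$. In particular $f_0\le\theta$.

*Size.* Count points with multiplicity, and let $m_k$ be the supremum of the expected output size at level $k$. Thus $m_d=1$.

Take a cut $(k,p,s)$ with flat $F$. Each output point has a last cut of level $k$ on the branch that produced it. Say that the point has *type* $(F^*,i)$ if that cut has flat $F^*$ and scale $sR_k^{-i}$. By Lemma IV.1(a), such a point lies in the nonrandom set
$$W=\{c:\ |c-p|\le3s,\ \operatorname{dist}(c,F^*)\le3T_ksR_k^{-i}\}.$$
Let $g_i$ be the supremum, over cuts of level $k$ and flats $F^*$, of the expected number of output points of type $(F^*,i)$. A cut has $R^{O(1)}$ subtasks, so $g_0\le R^{O(1)}m_{k+1}$.

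Let $i\ge1$ and suppose $W\ne\emptyset$. Then $\operatorname{dist}(p,F^*)\le3T_ks$. By Lemma IV.2(a), the projection of $W$ onto $p+F^\perp$ has diameter at most
$$w=6T_ksR_k^{-i}+6s/T_k.$$
Only cubes meeting this projection can keep points of type $(F^*,i)$. Their expected number is at most $(1+w/h)^d$. Given the shift, each contributes at most $g_{i-1}$ such points in expectation. As $24dR_k/T_k\le1/J$,
$$g_i\le\big(1+24dT_kR_k^{1-i}\big)^d(1+1/J)^d\,g_{i-1}.$$

The product of these factors over $i\le J$ is $R^{O(1)}$. Indeed $T_k=R^{O(1)}$, so only $O(1)$ of the terms $24dT_kR_k^{1-i}$ exceed one, and the others decrease geometrically. Summing over types, and allowing for stops and skips, gives
$$m_k\le R^{O(1)}\max(1,|\mathcal F_k|)\,m_{k+1}.$$
The exponents in (2) sum to $2^d-1$, which proves the bound. ■

### B. Centers for All Hyperplanes

*Theorem IV.4:* For $0<\varepsilon,\gamma\le1/2$ and $\Gamma\ge2$,
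$$K(\varepsilon,\gamma,\Gamma)\le\varepsilon^{-(2^d-1)}\big(\gamma^{-1}\log(\Gamma/\varepsilon)\big)^{O(1)}.$$

*Proof:* Let $P\in\mathcal P_\Gamma$ and $Z=\gamma^{-1}\log(\Gamma/\varepsilon)$, so that $Z\ge4$. It suffices to obtain crossing mass $O(Z\varepsilon)$, since we may then replace $\varepsilon$ by a small constant multiple of $\varepsilon/Z^2$. Put $\theta=Z^{-a}$ and $\eta=\theta\varepsilon/\Gamma$, where $a=a(d)$ will be taken large.

*Step 1: Blocks.* Translate $[-3,1)^d$ by a uniform random vector in $(0,2]^d$. The resulting cube contains $U$. Subdivide it dyadically, stopping at cubes of mass at most $\varepsilon$, and call the final cubes *blocks*.

A subdivided cube has side greater than $\varepsilon/\Gamma$, and at most $1/\varepsilon$ cubes of each size are subdivided. So there are $O(Z)$ possible sizes and $O(Z/\varepsilon)$ blocks. Call a point *interior* if its distance from the boundary of its block is at least $3d\theta$ times the side of the block. By a union bound over the sizes, we can fix a translation for which the other points have mass $O(Z\theta)$. Let $\mathcal H_0$ be the set of hyperplanes containing facets of blocks.

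*Step 2: A random arrangement.* Discretizing normals and offsets gives a finite set $\mathcal N$ of hyperplanes, with $\log|\mathcal N|=O(\log(1/(\theta\eta)))$, that has the following property. For each hyperplane $H$ meeting $U$, some $H'\in\mathcal N$ is within $\theta\eta$ of every point of $H\cap U$.

For finite $\mathcal H\supseteq\mathcal H_0$ and $x$ on no member of $\mathcal H$, define a norm and a neighborhood by
$$\|u\|_{\mathcal H,x}=\max_{H\in\mathcal H}\frac{|\Pi_Hu|}{\operatorname{dist}(x,H)},\qquad D_{\mathcal H}(x)=\Big\{y:\ \|y-x\|_{\mathcal H,x}\le\frac1{2d}\Big\}.$$
By Fact A.2, there are vectors $u_1,\ldots,u_d$ of norm one such that $D_{\mathcal H}(x)$ lies in the convex hull of the points $x\pm u_i/2$. The $2d$ segments joining $x$ to these points miss every member of $\mathcal H$. Any hyperplane that meets $D_{\mathcal H}(x)$ meets one of these segments.

Given a distribution $\mu$ on $\mathcal N$, let $\mathcal H$ be the union of $\mathcal H_0$ and the set supplied by Fact A.1. Then $|\mathcal H|\le n=O(Z/\varepsilon)$, and for almost every $x$ the hyperplanes meeting $D_{\mathcal H}(x)$ have $\mu$-measure at most $2d\varepsilon$. There are finitely many possible sets $\mathcal H$. The minimax theorem therefore gives a random $\mathcal H\supseteq\mathcal H_0$ of size at most $n$ such that
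$$\mathbb E\,P\{x:\ H'\text{ meets }D_{\mathcal H}(x)\}\le2d\varepsilon\qquad\text{for every }H'\in\mathcal N. \tag{7}$$

*Step 3: Independent copies.* For each block $Q$, independently draw a copy $\mathcal H^Q$ of $\mathcal H$, and then a set $C^Q$ for it by Theorem IV.3. Use the centers
$$C=\bigcup_Q(C^Q\cap Q).$$
The copies have the same distribution and the blocks are disjoint. Hence $\mathbb E|C|$ is at most the expected size of a single copy, which is at most $\varepsilon^{-(2^d-1)}Z^{O(1)}$.

Let $A$ consist of the interior points $x\in U$ that, for their block $Q$, are at distance at least $\eta$ from every member of $\mathcal H^Q$ and satisfy the conclusion (5) for $C^Q$. Then
$$\mathbb E[1-P(A)]=O(Z\theta+n\Gamma\eta+\theta)=O(Z\theta),$$
with a constant independent of $a$. Fix $a$ so that this is at most $\gamma/4$ and $7\theta\le1/(2d)$. Now $\log|\mathcal N|=O(Z)$.

Let $x\in A\cap Q$. Its nearest points $c$ in $C^Q$ satisfy $\|c-x\|_{\mathcal H^Q,x}\le2\theta$. Because $\mathcal H^Q$ contains the facet hyperplanes of $Q$, the distance $|c-x|$ is at most $2\sqrt d\,\theta$ times the side of $Q$. Since $x$ is interior, these points $c$ lie in $Q$ and are exactly the nearest points of $x$ in $C$.

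If $y\in A$ has the same center $c$ as $x$, it follows that $y\in Q$. For each $H\in\mathcal H^Q$, the distance $\operatorname{dist}(c,H)$ is within a factor $1\pm2\theta$ of both $\operatorname{dist}(x,H)$ and $\operatorname{dist}(y,H)$. Hence $\|y-x\|_{\mathcal H^Q,x}\le6\theta$, and the same holds on the convex hull of the trimmed cell of $x$. If a hyperplane $H$ crosses that cell, its approximation $H'\in\mathcal N$ has a point within $7\theta$ of $x$ in this norm. So the mass crossed by $H$ is at most
$$Y_{H'}=\sum_QP\{x\in Q:\ H'\text{ meets }D_{\mathcal H^Q}(x)\}.$$

The summands are independent and lie in $[0,\varepsilon]$, and $\mathbb EY_{H'}\le2d\varepsilon$ by (7). From $e^t\le1+2t$ on $[0,1]$ we get $\mathbb Ee^{Y_{H'}/\varepsilon}\le e^{4d}$. Thus, with probability at least $3/4$,
$$\max_{H'\in\mathcal N}Y_{H'}\le\varepsilon\big(4d+\ln(4|\mathcal N|)\big)=O(Z\varepsilon).$$
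By Markov's inequality, each of the events $|C|\le4\mathbb E|C|$ and $P(A)\ge1-\gamma$ also has probability at least $3/4$. Some outcome satisfies all three conditions. ■

### C. Lower Bound

The example gives the features very different scales. The first $j$ coordinates of a sample then almost determine the first $j$ coordinates of its center. We arrange that a discrepancy in these coordinates can rarely be repaired by later ones.

Let $q$ be an integer, sufficiently large in terms of $d$. Put
$$b=4d^2,\qquad B=q^{2^d},\qquad N_j=4b^2q^{2^{d-j}}\ \ (j\le d),\qquad M_j=N_{j+1}/2\ \ (j<d),$$
so that $M_j^2=b^2N_j=O(\sqrt B)$. Define the small numbers
$$\kappa_j=B^{-d-1-j},\quad\vartheta=\kappa_d/B,\quad\sigma=\vartheta/B,\quad\zeta=\sigma/B,\quad\omega=\zeta^2,\quad\delta=\zeta^3 .$$
We work with the inner product $\langle x,y\rangle_\delta=\sum_j\delta^jx_jy_j$. The change of variables $x_j\mapsto\delta^{j/2}x_j$ turns it into the Euclidean one.

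Let $\pi$ be the permutation of $[b^2]$ given by $\pi(ib+i')=ib+b-1-i'$ for $i,i'\in[b]$. It consists of $b$ decreasing runs placed in increasing order, so it has no monotone subsequence longer than $b$. This is the standard extremal example for [20].

For a *word* $\lambda\in[b^2]^{d-1}$ define affine functions
$$L_1(x)=x_1,\qquad L_{j+1}(x)=L_j(x)-(M_j-\lambda_j)\big(x_{j+1}-\vartheta\pi(\lambda_j)\big), \tag{8}$$
and write $\ell_j$ for the linear part of $L_j$. Our hyperplanes are
$$L_d(x)=t+i\omega,\qquad\lambda\in[b^2]^{d-1},\quad t\in[N_d],\quad i=1,\ldots,2b-1. \tag{9}$$
There are $O(q)$ of them. Let $v^*(x)$ be the parity of the number of triples $(\lambda,t,i)$ with $L_d(x)>t+i\omega$.

For $k=1,\ldots,d$, define a distribution $P_k$ as follows. Choose, uniformly and independently, a word $\lambda$, integers $t_j\in[N_j]$ for $j\le k$, numbers $\xi_j\in[0,\sigma)$ for $j<d$, and $\xi_d\in[0,2b\omega)$. For $k\le j<d$ put
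$$t_{j+1}=t_j-(M_j-\lambda_j)\lfloor t_j/M_j\rfloor .$$
This integer is nonnegative and less than $M_j+b^2N_j/M_j=N_{j+1}$. The sample $x$ is the solution of
$$L_j(x)=t_j+\xi_j,\qquad j=1,\ldots,d.$$
By (8),
$$x_{j+1}=\lfloor t_j/M_j\rfloor+\vartheta\pi(\lambda_j)+O(\sigma)\qquad(k\le j<d). \tag{10}$$
All coordinates of samples, and all coefficients of the $\ell_j$, are $O(\sqrt B)$. Let $P=(P_1+\cdots+P_d)/d$.

Fix a Vnet $v$ with $K\le q^{2^d-1}$ centers, and put $e_k=P_k(v\ne v^*)$. We regard a sample as carrying the random choices that produced it. For a sample $x$ with center $c$, write $\Delta=c-x$ and $\varrho=1+|\Delta|_\infty$. Level $j$ is *tight* if $|\ell_j(\Delta)|\le\kappa_j\varrho$, and *loose* otherwise. The factor $\varrho$ lets the argument cover arbitrarily distant centers.

A sample is *stable* if changing any one of $\xi_1,\ldots,\xi_{d-1}$ by at most $\zeta$ keeps it in its Voronoi cell and off the hyperplanes (9). By convexity, a stable sample stays in its cell under simultaneous changes whose absolute values sum to at most $\zeta$. The cells divide any line into at most $K$ intervals. So, under each $P_k$, a sample is unstable with probability $O((K+q)\zeta/\sigma)=O(1/q)$.

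*Lemma IV.5:* Let $x$ be a stable sample and $x'$ a sample with the same first $j<d$ coordinates. Let $c,c'$ be their centers, and let $\bar\varrho$ be the larger of their values of $\varrho$. Then $|c_i-c_i'|\le\zeta\bar\varrho$ for each coordinate $i\le j$. If also $x_{j+1}-x'_{j+1}\ge\vartheta/2$, then $c_{j+1}\ge c'_{j+1}-\zeta\bar\varrho$.

*Lemma IV.6:* For $k\le j<d$, the probability under $P_k$ that the sample is stable, level $j$ is loose, and level $j+1$ is tight is at most $1/b$.

*Lemma IV.7:* The probability under $P_k$ that the sample is stable and level $d$ is loose is at most $2e_k+1/b$.

*Theorem IV.8:* There are constants $\alpha_d,\beta_d>0$ such that the following holds for all sufficiently large $n$. There are a measure $P\in\mathcal P_\Gamma$, with $\Gamma=n^{\beta_d}$, and a binary $n$-linear rule $v^*$, such that every Vnet $v$ with at most $\alpha_dn^{2^d-1}$ centers has
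$$P(v\ne v^*)>\frac1{4d}.$$

*Proof:* Take the largest $q$ for which (9) lists at most $n$ hyperplanes, so that $q=\Theta(n)$. After the change of variables, $P$ is supported in $U$. It is a mixture of uniform measures on parallelepipeds of volume at least $q^{-O(1)}$, so its density is at most $n^{O(1)}$. Suppose that $K\le q^{2^d-1}$ and $P(v\ne v^*)\le1/(4d)$, that is, $\sum_ke_k\le1/4$.

Draw samples $x^{(k)}$ from $P_k$, for $k=1,\ldots,d$, using the same word, the same $\xi$, and the same uniform integers. Then $x^{(k-1)}$ and $x^{(k)}$ share their first $k-1$ coordinates. Call $x^{(k)}$ *good* if it is stable and its levels $k,\ldots,d$ are tight.

By considering the last loose level, Lemmas IV.6 and IV.7 show that $x^{(k)}$ fails to be good with probability at most $2e_k+d/b+O(1/q)$. All $d$ samples are therefore good with probability at least
$$1-\frac12-\frac{d^2}b-O(1/q)=\frac14-O(1/q). \tag{11}$$

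Assume they are all good. Put $D_k=|\Delta^{(k)}|_\infty$ and $D_0=0$. For $i<k$, Lemma IV.5 gives
$$|\Delta^{(k)}_i|\le2D_{k-1}+\zeta(1+D_k).$$
The quantity $|\ell_{k-1}(\Delta^{(k)})|$ is at most $O(\sqrt B)$ times this bound, where we set $\ell_0=0$. For $i\ge k$, (8) gives $|\Delta^{(k)}_i|\le|\ell_{i-1}(\Delta^{(k)})|+|\ell_i(\Delta^{(k)})|$. Using tightness, we obtain
$$D_k\le O(\sqrt B)\,D_{k-1}+3\kappa_1(1+D_k).$$
By induction $D_k\le B^k\kappa_1$, so $D_d\le B^{-2}$.

The center $c$ of $x^{(d)}$ thus satisfies $|L_j(c)-t_j|<1/2$ for every $j$. Given the word, each center satisfies this for at most one vector $(t_1,\ldots,t_d)$. Under $P_d$ that vector is independent of the word and uniform on a set of size
$$\prod_jN_j=(4b^2)^dq^{2^d-1}.$$
So all samples are good with probability at most $(4b^2)^{-d}$. This contradicts (11). ■

### D. The Main Theorem

*Theorem IV.9:* For every $d\ge2$ there are constants $c_d,C_d,\varepsilon_d>0$ such that, whenever $0<\varepsilon\le\varepsilon_d$, $0<\gamma\le1/(8d)$, and $\Gamma\ge\varepsilon^{-C_d}$,
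$$c_d\,\varepsilon^{-(2^d-1)}\le K(\varepsilon,\gamma,\Gamma)\le\varepsilon^{-(2^d-1)}\left(\frac{\log(\Gamma/\varepsilon)}{\gamma}\right)^{C_d}.$$
The lower bound also holds for $\gamma=0$.

*Proof:* The upper bound is Theorem IV.4. For the lower bound, apply Theorem IV.8 with $n=\lfloor1/(8d\varepsilon)\rfloor$. By (1), an $(\varepsilon,\gamma)$-partition of its measure gives a Vnet with error at most $\gamma+n\varepsilon\le1/(4d)$. The partition must therefore have more than $\alpha_dn^{2^d-1}$ centers. ■

## V. Implications of the Theorem

### A. The Coarse Index Without a Grid

Suppose the grid of [1] is replaced by an arbitrary Voronoi diagram. For every large $K$, there is a density on $U$ bounded by $K^{O(1)}$ with the following property. Whatever $K$ centers are chosen, some half-space rule has error at least a constant times
$$K^{-1/(2^d-1)}$$
under every labeling of their cells. Its impure cells then have at least this mass.

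To see this, choose $n=\Theta(K^{1/(2^d-1)})$ in Theorem IV.8. If each half-space from (9) could be approximated within $1/(4dn)$ on the same cells, the parity of these labelings would approximate $v^*$ within $1/(4d)$. So the product-measure rate $K^{-1/d}$, for all half-spaces at once, cannot be recovered by any placement of centers.

### B. Placing Centers Without Labels

Apply Theorem IV.4 with parameters $\gamma/(2n)$ and $\gamma/2$, and use (1). For every $P\in\mathcal P_\Gamma$ and $0<\gamma\le1/2$, we obtain one set of
$$K\le n^{2^d-1}\big(\gamma^{-1}\log(n\Gamma)\big)^{O(1)} \tag{12}$$
centers on which every $n$-linear rule can be approximated within $\gamma$.

The centers in Theorem IV.8 may depend on the rule. Hence, for fixed $\gamma\le1/(4d)$ and $\Gamma$ a sufficiently large fixed power of $n$, knowing the rule reduces the worst-case number of centers by at most a power of $\log n$.

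### C. Generalization Error

Suppose there are $N\ge2$ classes, the feature distribution is known and lies in $\mathcal P_\Gamma$, and some Bayes rule is $n$-linear. Fix the centers of (12), and label their cells by majority vote over $m$ independent training samples. This minimizes the empirical risk over $N^K$ rules. By Hoeffding's inequality, with probability at least $1-\beta$ the misclassification probability exceeds the Bayes error by at most
$$\gamma+O\left(\sqrt{\frac{K\log N+\log(2/\beta)}{m}}\right).$$
The density bound enters only through its logarithm.

## VI. Comparison With Decision Trees

The approximation bounds of [1] have the same form for Vnets and for decision trees. On the densities considered here, the models behave differently.

Every $n$-linear rule agrees almost everywhere with an oblique tree having $O(n^d)$ leaves. One inserts the hyperplanes in turn and splits only the regions that each divides. The same size suffices if each center carries an additive bias, so that the cells form a power diagram [21]. Indeed, if $a_1,\ldots,a_n$ are equations of the hyperplanes, then $\sum_i|a_i(x)|$ is a maximum of affine functions, one for each cell of the arrangement. The increase of the exponent from $d$ to $2^d-1$ in Theorem IV.8 is thus caused by the absence of biases.

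## VII. Discussion

The exponent has been determined for trimmed partitions. The upper bound depends polynomially on $1/\gamma$, with a large exponent that we have not optimized. It matches the lower bound in exponent when $1/\gamma$ and $\log\Gamma$ are both $\varepsilon^{-o(1)}$. For $\gamma=0$ we have proved only that the exponent is at least $2^d-1$. We have also not determined it for $\gamma>1/(8d)$.

The factor involving $\log\Gamma$ comes from visiting every scale near each flat. Removing it would give a theorem for all absolutely continuous measures, and appears to require cells that extend over many scales.

The hard distribution depends on $\varepsilon$, and its features have very different scales. The lower bound is a worst-case statement at each size and does not describe the limiting rate for one fixed density. The upper bound is an existence result that uses knowledge of the feature distribution.

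## VIII. Summary

We have studied Voronoi partitions in which every hyperplane crosses little mass, as a replacement for the equal-mass grid of [1]. In fixed dimension $d\ge2$, with a small fixed mass trimmed and densities on the unit ball bounded by a sufficiently large fixed power of $1/\varepsilon$, crossing mass $\varepsilon$ takes $\varepsilon^{-(2^d-1)}$ centers in the worst case, up to logarithmic factors. Under the corresponding assumptions, the same exponent gives the size of Vnets that approximate $n$-linear rules to a small fixed error.

## Appendix I: Standard Results

*Fact A.1* (the $\varepsilon$-net theorem [22], for hyperplanes and segments): Let $\mu$ be a distribution on a finite set of hyperplanes in $\mathbb R^d$, and let $0<\varepsilon\le1/2$. There is a subset of size $O(\varepsilon^{-1}\log(1/\varepsilon))$ such that any segment missing all its members is met by hyperplanes of total $\mu$-measure at most $\varepsilon$.

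*Fact A.2* (Auerbach's lemma [23]): Every norm on $\mathbb R^d$ admits a basis of vectors of norm one in which each coordinate of a vector $u$ has absolute value at most $\|u\|$.

*Fact A.3* [24]: If two flats $F,F'$ have the same dimension, then $\|\Pi_F-\Pi_{F'}\|$ is the maximum of $|\Pi_{F'}u|$ over vectors $u$ parallel to $F$ with $|u|\le1$.

## Appendix II: Proofs of the Lemmas

*Proof of Lemma IV.1:* We use induction on the recursion. Both claims are clear for a stop. The seminorm of a subtask is at most that of its parent, because $T_{k+1}\le T_k$ and, for a cut, $3s+3T_ks'\le3T_ks$. Together with $R_{k+1}\ge R_k$, this settles skips.

In a cut, let $c$ come from a subtask with base point $y$. Then $y-p$ is normal to $F$ and has length at most $2s+s'$. Since $\operatorname{dist}(p,F)<2T_ks$, we have $|\langle u,y-p\rangle|\le(2s+s')\langle\!\langle u\rangle\!\rangle$. Add the inductive bounds for $c-y$ and use $2s+4s'\le3s$. This proves (a).

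By induction, each $C_Q$ has a point within $2s'/R_k<h/2$ of the midpoint of $Q$. This point is kept, and it is within $s'$ of every point of $Q$. The cubes cover the disc, which proves (b). □

*Proof of Lemma IV.2:* Suppose that (4) holds at level $k$ and that $\rho_k(p)\ge T_ks$. Then (4) holds at level $k+1$. For $E\in\mathcal F_k$,
$$|\Pi_E(x-p)|+4s\le5s+\frac{\operatorname{dist}(p,E)}{2T_k}\le\frac{6\operatorname{dist}(p,E)}{T_k},$$
which is (3) at level $k+1$. In particular, skips preserve admissibility.

Now consider a cut, and let $z$ be the point of $F$ nearest to $p$. We claim that, for $u$ parallel to $F$ and $\alpha\geq0$,
$$\begin{gathered}|\Pi_Eu|\le\alpha\operatorname{dist}(z,E)\ \text{ for all }E\in\mathcal F_{k-1}\text{ with }E\subset F\\ \Longrightarrow\quad|\Pi_Gu|\le\alpha\operatorname{dist}(z,G)\ \text{ for all }G\in\mathcal G_k.\end{gathered} \tag{13}$$
Let $a$ be an equation of $G$. If it is constant on $F$, then $\langle\nabla a,u\rangle=0$. Otherwise $E=F\cap\{a=0\}$ belongs to $\mathcal F_{k-1}$. If $g$ is the length of the gradient of $a$ along $F$, then
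$$|\langle\nabla a,u\rangle|=g|\Pi_Eu|,\qquad|a(z)|=g\operatorname{dist}(z,E).$$
In both cases $|\langle\nabla a,u\rangle|\le\alpha|a(z)|$. Squaring and summing over the equations of $G$ proves (13).

Since $|z-p|<2T_ks$, every $E\in\mathcal F_{k-1}$ satisfies
$$\operatorname{dist}(z,E)\ge\tfrac12\operatorname{dist}(p,E)\ge\tfrac12T_k^3s. \tag{14}$$

For (a), apply (13) to any $u$ parallel to $F$ with $|u|\le1$, taking $\alpha=2/(T_k^3s)$. As $\operatorname{dist}(z,F')\le5T_ks$, we get $|\Pi_{F'}u|\le10/T_k^2\le1/T_k$. Now use Fact A.3.

For (b), if $E\subset F$, then $\Pi_Eu$ is an orthogonal component of $\Pi_E(x-p)$. By (3) and (14), we may take $\alpha=12/T_k^3$ in (13). Thus
$$|\Pi_Gu|\le12T_k^{-3}\big(\operatorname{dist}(p,G)+2T_ks\big)\qquad(G\in\mathcal G_k),$$
and so $\langle\!\langle u\rangle\!\rangle\le60s/T_k^2\le s/T_k$. Condition (4) with $G=F$ gives $|x-u-p|\le2s$, so $x-u$ lies in the disc.

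For any point $y$ of the cube containing $x-u$, and any $G\in\mathcal G_k$,
$$|\Pi_G(x-y)|\le\sqrt d\,h+12T_k^{-3}\big(\operatorname{dist}(y,G)+3T_ks\big)\le s'+\frac{\operatorname{dist}(y,G)}{2T_k}.$$
This is (4) for $(k,y,s')$. If the cube advances, the first paragraph gives admissibility for its subtasks. If it continues, replace $(p,s)$ by $(y,s')$ in (3). The left side decreases by at least $2s-5s'\ge s$, and the right side decreases by at most $18s/T_{k-1}\le s$. So (3) is preserved. □

*Proof of Lemma IV.5:* If $y$ lies in the cell of $c$, adding the nearest-center inequalities for $y$ and $x'$ gives
$$\langle y-x',c-c'\rangle_\delta\ge0. \tag{15}$$
Also $|c-c'|_\infty=O(\sqrt B\,\bar\varrho)$.

For $i\le j$, obtain $y$ from $x$ by changing coordinate $i$ by $\pm\zeta/B$ and adjusting coordinate $d$ to keep $L_d$ fixed. The adjustment is less than one, and the total change in $\xi_1,\ldots,\xi_{d-1}$ is $O(\zeta/\sqrt B)$. By stability, $y$ lies in the cell of $c$. Using both signs in (15),
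$$\delta^i(\zeta/B)|c_i-c'_i|=O(\delta^{j+1}B\bar\varrho).$$
Hence $|c_i-c_i'|=O(\zeta^2B^2\bar\varrho)\le\zeta\bar\varrho$.

For the second claim take $y=x$ in (15). If $c'_{j+1}>c_{j+1}$, this gives $c'_{j+1}-c_{j+1}=O(\delta B\bar\varrho/\vartheta)\le\zeta\bar\varrho$. □

*Proof of Lemma IV.6:* Condition on $\lambda_1,\ldots,\lambda_{j-1}$, on $t_1,\ldots,t_j$, and on $\xi_1,\ldots,\xi_j$. This fixes $\ell_j$ and the first $j$ coordinates of the sample, while $\lambda_j$ remains uniform.

Let $I$ be the set of values $\nu$ of $\lambda_j$ for which some sample has the three stated properties. We may assume $I\ne\emptyset$. For each $\nu\in I$ choose one such sample $x^\nu$, with center $c^\nu$. Let $\bar\varrho$ be the largest value of $\varrho$ among them, and let $a$ be the value of $\ell_j(\Delta)$ at a sample attaining it. Then $|a|>\kappa_j\bar\varrho$.

By Lemma IV.5, $\ell_j(c^\nu-x^\nu)=a+O(B\zeta\bar\varrho)$ for all $\nu\in I$. Tightness at level $j+1$, together with (8) and (10), now gives
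$$c^\nu_{j+1}=\lfloor t_j/M_j\rfloor+\frac{a}{M_j-\nu}+O(\kappa_{j+1}\bar\varrho).$$
Distinct values of the middle term differ by at least $|a|/M_j^2$, which is at least a constant times $\sqrt B\,\kappa_{j+1}\bar\varrho$. So $c^\nu_{j+1}$ is strictly monotone in $\nu\in I$, with gaps larger than $\zeta\bar\varrho$.

On the other hand, $\pi(\nu)>\pi(\nu')$ implies $x^\nu_{j+1}-x^{\nu'}_{j+1}\ge\vartheta/2$ by (10). Lemma IV.5 and the size of the gaps then give $c^\nu_{j+1}>c^{\nu'}_{j+1}$. Hence $\pi$ is monotone on $I$, and $|I|\le b$. The conditional probability is at most $b/b^2=1/b$. □

*Proof of Lemma IV.7:* Fix all random choices except $\xi_d$, and fix $\xi_d$ modulo $\omega$. This leaves a *stack* of $2b$ equally likely samples, ordered by $\xi_d$. Call a sample *marked* if it is stable and level $d$ is loose.

We first show that $v^*$ alternates along any stack containing a marked sample. Each step crosses exactly one hyperplane (9) of the sample's own word $\lambda$. Let $L_d'$ belong to another word $\lambda'$, and let $j$ be the first index at which the words differ. By (8), the derivative of $L_d'(x)$ with respect to $\xi_j$ is $(\lambda'_j-\lambda_j)/(M_j-\lambda_j)$, whose absolute value is at least $1/B$. At a stable sample, $L_d'$ therefore differs by at least $\zeta/B$ from every threshold in (9). Along the stack it changes by only $O(\omega)$. So no hyperplane of another word is crossed.

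Next let $x$ be marked, and suppose $\ell_d(\Delta)>\kappa_d\varrho$. For $0<g<2b\omega$, put $\mu=g/\ell_d(\Delta)\le1/2$. Define $y$ by $L_d(y)=L_d(x)$ and
$$L_j(y)=L_j(x)-\frac{\mu}{1-\mu}\,\ell_j(\Delta)\qquad(j<d).$$
These changes total $O(\sqrt B\,\omega/\kappa_d)\le\zeta$ in absolute value, so $y$ lies in the cell of $x$. By convexity, so does $\mu c+(1-\mu)y$. This is the point obtained from $x$ by increasing $\xi_d$ by $g$. Thus the cell of $x$ contains all later samples of its stack. If $\ell_d(\Delta)<-\kappa_d\varrho$, the same argument shows that it contains all earlier ones.

The marked samples of a stack therefore lie in an initial run contained in one cell and a final run contained in one cell. If these runs overlap, the entire stack lies in one cell. On a run of length $r$ within a cell, $v$ is constant and $v^*$ alternates, so there are at least $(r-1)/2$ errors. The number of marked samples is hence at most twice the number of errors plus two. Divide by $2b$ and average over stacks. □

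## References

[1] K. Krishna, M. A. L. Thathachar, and K. R. Ramakrishnan, "Voronoi networks and their probability of misclassification," *IEEE Trans. Neural Networks*, vol. 11, 2000.

[2] I. A. D. Gunn and L. I. Kuncheva, "Bounds for the VC dimension of 1NN prototype sets," arXiv:1902.02660, 2019.

[3] M. Anthony, "Counting and covering in nearest-neighbour representations of Boolean functions," arXiv:2609.23094, 2026.

[4] B. Chazelle and E. Welzl, "Quasi-optimal range searching in spaces of finite VC-dimension," *Discrete Comput. Geom.*, vol. 4, 1989.

[5] J. Matoušek, "Efficient partition trees," *Discrete Comput. Geom.*, vol. 8, 1992.

[6] T. M. Chan, "Optimal partition trees," *Discrete Comput. Geom.*, vol. 47, 2012.

[7] D. Heath and S. Kasif, "The complexity of finding minimal Voronoi covers with applications to machine learning," *Comput. Geom.*, vol. 3, pp. 289–305, 1993.

[8] S. Salzberg, A. L. Delcher, D. Heath, and S. Kasif, "Best-case results for nearest-neighbor learning," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. 17, 1995.

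[9] C. J. Bishop, "Nonobtuse triangulations of PSLGs," *Discrete Comput. Geom.*, vol. 56, 2016; arXiv:2007.10041.

[10] H. Edelsbrunner and T. S. Tan, "An upper bound for conforming Delaunay triangulations," *Discrete Comput. Geom.*, vol. 10, 1993.

[11] L. Györfi and R. Weiss, "Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces," arXiv:2010.00636, 2020.

[12] O. Kerem and R. Weiss, "On error and compression rates for prototype rules," arXiv:2206.08014, 2022.

[13] R. Lachièze-Rey and S. Vega, "Boundary density and Voronoi set estimation for irregular sets," arXiv:1501.04724, 2015.

[14] G. E. Collins, "Quantifier elimination for real closed fields by cylindrical algebraic decomposition," in *Automata Theory and Formal Languages*, Lecture Notes in Computer Science, vol. 33, 1975.

[15] J. H. Davenport and J. Heintz, "Real quantifier elimination is doubly exponential," *J. Symbolic Comput.*, vol. 5, 1988.

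[16] C. W. Brown and J. H. Davenport, "The complexity of quantifier elimination and cylindrical algebraic decomposition," in *Proc. ISSAC*, 2007.

[17] T. Mostowski, "Lipschitz equisingularity," *Dissertationes Math.*, vol. 243, 1985.

[18] Y. Bartal, "Probabilistic approximation of metric spaces and its algorithmic applications," in *Proc. FOCS*, 1996.

[19] S. Arora, "Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems," *J. ACM*, vol. 45, 1998.

[20] P. Erdős and G. Szekeres, "A combinatorial problem in geometry," *Compositio Math.*, vol. 2, 1935.

[21] F. Aurenhammer, "Power diagrams: Properties, algorithms and applications," *SIAM J. Comput.*, vol. 16, 1987.

[22] D. Haussler and E. Welzl, "ε-nets and simplex range queries," *Discrete Comput. Geom.*, vol. 2, 1987.

[23] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces I*. Berlin: Springer, 1977.

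[24] G. H. Golub and C. F. Van Loan, *Matrix Computations*, 4th ed. Baltimore: Johns Hopkins Univ. Press, 2013.
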